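# Sample Complexity of Hierarchical Reinforcement Learning with Typical Subproblem Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Jonsson et al. (2026) show that hierarchical reinforcement learning (HRL) is possible with $\mathrm{poly}/\varepsilon^2$ episodes under two conditions that bound the effect of a subproblem policy linearly in its suboptimality. We ask what happens for typical subproblem rewards, meaning arbitrary rewards with a small random perturbation. The two conditions can then fail by an exponential factor, but a square-root version of them holds for every transition kernel. We present an algorithm that is correct without conditions and, for typical rewards, stops after $\mathrm{poly}/\varepsilon^4$ episodes. We prove that the exponent $4$ is optimal, and that for hierarchies with $D$ levels the optimal exponent is $2^D$.

## 1 Introduction

An HRL agent solves a task by calling subproblems, each with its own reward function. The optimal subproblem policies determine a semi-Markov decision process (SMDP), whose optimal value is the target of learning. This target is fragile, because two subproblem policies with nearly the same value can end in very different states.

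Jonsson et al. (2026) identified this difficulty and proposed two conditions that remove it. They note that their known examples are all goal-directed, and leave open whether HRL is sample efficient beyond that case. Their first example of a violation has two terminal states with almost equal rewards, and their other examples involve ties. A random perturbation of the rewards separates such ties. This suggests a question: *do the conditions hold for typical subproblem rewards, and what is the sample complexity for such rewards?*

One might expect the conditions to hold up to a polynomial factor, which would give the usual rate $\varepsilon^{-2}$. In discounted problems, random rewards do separate the best action from all others (Li et al., 2020). We show that the answer in episodic HRL is different.

- The conditions can fail by an exponential factor on almost all of a cube of rewards with inverse-polynomial side (Theorem 3.2).
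- Typical problems are nevertheless learnable for every kernel. The number of episodes is $\mathrm{poly}/\varepsilon^4$, whatever the number of high-level states (Corollary 4.2).
- No algorithm achieves a smaller exponent with a polynomial prefactor (Theorem 5.1).
- Each additional level doubles the optimal exponent (Theorem 5.2).

Sections 2 and 3 set up the model and examine the two conditions. Section 4 presents the algorithm, and Section 5 the lower bounds and deeper hierarchies. Related work and a discussion follow. Proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $a\wedge b$ for the minimum and $a\vee b$ for the maximum. The total variation distance $\mathrm{TV}$ is half the L1 distance. The notation $\widetilde O$ hides logarithmic factors.

## 2 Reinforcement Learning

An episodic MDP $\langle\mathcal S,\mathcal A,P,R,H\rangle$ has $S\ge2$ states, $A$ actions, an unknown kernel $P$, a known reward $R:\mathcal S\times\mathcal A\to[0,1]$ and a horizon $H$. As in Jonsson et al. (2026), $P$ and $R$ do not depend on the step, while policies may. Policies are deterministic unless stated otherwise. A policy is optimal if it is optimal from every initial state.

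**Visit counts.** For a policy $\pi$ started in $s$, let $\mu^\pi_s(x,a)$ be the expected number of visits to $(x,a)$, and let $\nu^\pi_s$ be the distribution of the final state $s_{H+1}$. The value is $V^\pi(s;R)=\langle R,\mu^\pi_s\rangle$, and the *gap* is $\Delta_s(\pi)=V^*(s;R)-V^\pi(s;R)$. Counting arrivals and departures gives
$$\nu_s^\pi(s')=\mathbb I(s'=s)+\sum_{x,a}\mu_s^\pi(x,a)P(s'|x,a)-\sum_a\mu_s^\pi(s',a).\tag{1}$$

**Typical rewards.** Random rewards are *$\rho$-smooth* if their entries are independent, lie in $[0,1]$ and have densities at most $1/\rho$. The uniform distribution on a cube of side $\rho$ is an example. The rewards are drawn once, after $P$ is fixed, and are then given to the learner. Appendix A proves the following lemma.

**Lemma 2.1.** *Fix $P$ and let $R$ be $\rho$-smooth. With probability at least $1-\gamma$, every state $s$, optimal policy $\pi^*$ and policy $\pi$ satisfy*
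$$\|\mu^\pi_s-\mu^{\pi^*}_s\|_1^2\le\frac{4S^4A^3H}{\rho\gamma}\,\Delta_s(\pi).$$

**Estimating transitions.** After $t$ episodes, let $n^t(s,a)$ be the visit counts and $\widehat P^t$ the empirical kernel. Define
$$B^t(s,a)=1\wedge\sqrt{\frac{\beta(n^t(s,a))}{2n^t(s,a)}},\qquad \beta(n)=\log\frac{2SA}\delta+(S-1)\log\Big(e\big(1+\tfrac n{S-1}\big)\Big).$$
Let $\mathcal E$ be the event that $\mathrm{TV}(\widehat P^t(\cdot|s,a),P(\cdot|s,a))\le B^t(s,a)$ for all $t,s,a$. It has probability at least $1-\delta/2$ (Jonsson et al., 2026, Lemma G.1).

## 3 Hierarchical Reinforcement Learning

We use the SMDP model of Jonsson et al. (2026). There are flat states $\Sigma$ with a known reward $Y:\Sigma\times\mathcal A\to[0,1]$, and high-level states $\boldsymbol{\mathcal S}$. There are $K$ subproblems $\langle\mathcal S,\mathcal A,P,R^k,H\rangle$ with a common kernel. The maps $f:\boldsymbol{\mathcal S}\times\mathcal S\to\Sigma$, $\mathbf g:\Sigma\to\boldsymbol{\mathcal S}$ and $g:\Sigma\to\mathcal S$ are known.

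An episode starts in $\sigma_1$ and consists of $\mathbf H$ calls, for a total of $N=\mathbf HH$ steps. A call from $\sigma$ runs $P$ for $H$ steps from $g(\sigma)$. With $\mathbf s=\mathbf g(\sigma)$, it collects the rewards $Y_{\mathbf s}(s,a)=Y(f(\mathbf s,s),a)$ and ends in $f(\mathbf s,s_{H+1})$. The learner chooses the actions and observes the subproblem states.

A hierarchical policy consists of subproblem policies $\pi=\{\pi^k\}$ and an SMDP policy $\boldsymbol\pi$ that selects $k$ at each call. Its expected total flat reward is $\mathbf V^{\boldsymbol\pi,\pi}$. The target is $\mathbf V^*=\max_{\boldsymbol\pi}\mathbf V^{\boldsymbol\pi,\pi^*}$, where $\pi^{*,k}$ is optimal for $R^k$. An algorithm is $(\varepsilon,\delta)$-PAC if, with probability at least $1-\delta$, it returns a hierarchical policy with $|\mathbf V^*-\mathbf V^{\widehat{\boldsymbol\pi},\widehat\pi}|\le\varepsilon$. We take $\varepsilon\le1$ throughout.

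**Conditions for PAC-learnability.** Let $\omega$ be concave and nondecreasing with $\omega(0)=0$, and let $\Delta^k_s$ be the gap under $R^k$. A problem has *modulus* $\omega$ if, for all $k,s,\mathbf s$, all policies $\pi$ and all optimal $\pi^{*,k}$,
$$\|\nu^\pi_s-\nu_s^{\pi^{*,k}}\|_1\le2\,\omega(\Delta^k_s(\pi)),\qquad |V^\pi(s;Y_{\mathbf s})-V^{\pi^{*,k}}(s;Y_{\mathbf s})|\le\omega(\Delta^k_s(\pi)).\tag{2}$$
Assumption 3.1 of Jonsson et al. is the case $\omega(\Delta)=\Delta$.

By (1), the first left-hand side in (2) is at most $2\|\mu^\pi_s-\mu_s^{\pi^{*,k}}\|_1$. The second is at most $\|\mu^\pi_s-\mu_s^{\pi^{*,k}}\|_1$. Lemma 2.1 and a union bound therefore give the following.

**Proposition 3.1.** *For any kernel and $\rho$-smooth subproblem rewards, with probability at least $1-\gamma$ the problem has modulus $\sqrt{\kappa\Delta}$, where $\kappa=4KS^4A^3H/(\rho\gamma)$.*

In particular, $\mathbf V^*$ is almost surely independent of how ties are broken. Appendix D shows that the square root is needed.

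**Theorem 3.2.** *For every large $L$ there are a problem with $S=O(L)$, $A=K=2$ and $H=O(L^3)$, and a cube of subproblem rewards of side $\Omega(L^{-5})$, with the following property. For all but a fraction $2^{-L}$ of the cube, some policy has gap at most $2H^24^{-L}$, while both left-hand sides of (2) are at least $2^{-L}/60$.*

Hence, for any fixed $a>1/2$, typical rewards need not give a modulus $C\Delta^a$ with $C$ polynomial.

## 4 The HBPI-Spread Algorithm

HBPI-Spread does not take a modulus as input. It measures how far the subproblem policies that could still be optimal disagree, and stops when the disagreement is small. Hats denote quantities computed with $\widehat P^t$, and we omit $t$ where possible.

**Exploration.** Define $E_{H+1}=0$ and
$$E_h(s)=1\wedge\max_a\Big[B(s,a)+\sum_{s'}\widehat P(s'|s,a)E_{h+1}(s')\Big].$$
Define $W$ by the same recursion over all $N$ steps, on pairs $(\mathbf s,s)$. At the end of each call, the pair is replaced by $(\mathbf g(\sigma),g(\sigma))$, where $\sigma=f(\mathbf s,s)$. Let $w_t$ be the value of $W$ at the start of the episode. The algorithm explores with the greedy policy for $W$, which selects primitive actions directly.

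**Stopping.** A *test* $\psi$ is one of the functionals $\psi_s(\pi)=\nu^\pi_s(s')$ for $s'\in\mathcal S$, or $\psi_s(\pi)=V^\pi(s;Y_{\mathbf s})$ for $\mathbf s\in\boldsymbol{\mathcal S}$. Let $\widehat\pi^k$ be optimal for $R^k$ under $\widehat P$, and define
$$b(s)=HE_1(s)+\max_{k,\psi}\ \max_{\pi:\ \widehat\Delta^k_s(\pi)\le2HE_1(s)}\big|\widehat\psi_s(\pi)-\widehat\psi_s(\widehat\pi^k)\big|,$$
$$Z=\max_{\boldsymbol\pi}\ \widehat{\mathbb E}^{\boldsymbol\pi,\widehat\pi}\sum_{\mathbf h=1}^{\mathbf H}b(g(\sigma_{\mathbf h})).$$
The inner maximum is over randomized policies, so it amounts to two linear programs over step-indexed occupancy measures. Dynamic programming gives $Z$. Each iteration thus takes polynomial time.

> **Algorithm 1: HBPI-Spread.** For $t=0,1,\dots$:
> 1. Compute $\widehat\pi$, $E$, $W$, $b$ and $Z$.
> 2. If $Z\le\varepsilon/(2SN)$, return $\widehat\pi$ and an optimal policy $\widehat{\boldsymbol\pi}$ of the empirical SMDP induced by $\widehat\pi$.
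> 3. Otherwise, collect an episode with the greedy policy for $W$.

Appendix B proves the following guarantee.

**Theorem 4.1.** *For every problem, the following hold with probability at least $1-\delta$.*

1. *If HBPI-Spread stops, its output satisfies $|\mathbf V^*-\mathbf V^{\widehat{\boldsymbol\pi},\widehat\pi}|\le\varepsilon$ for every choice of $\pi^*$.*
2. *If the problem has modulus $\omega$, and $\Delta_\varepsilon>0$ is a fixed number with $\Delta_\varepsilon\vee\omega(\Delta_\varepsilon)\le\varepsilon/(6SN\mathbf H)$, then the number of episodes is*
$$\tau=\widetilde O\Big(\frac{SAN^2H^2}{\Delta_\varepsilon^2}\Big(S+\log\frac1\delta\Big)\Big).$$

By Proposition 3.1, typical rewards allow $\Delta_\varepsilon=\varepsilon^2/(36\kappa S^2N^2\mathbf H^2)$.

**Corollary 4.2.** *For any kernel and $\rho$-smooth subproblem rewards, with probability at least $1-\gamma-\delta$, HBPI-Spread returns an $\varepsilon$-accurate hierarchical policy after*
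$$\mathrm{poly}(S,A,K,H,\mathbf H,1/\rho,1/\gamma)\cdot\widetilde O\big(\varepsilon^{-4}\log(2/\delta)\big)$$
*episodes.*

Under the conditions of Jonsson et al., the same algorithm has rate $\varepsilon^{-2}$, with a larger prefactor than theirs.

## 5 Lower Bounds and Deeper Hierarchies

**Theorem 5.1.** *For every small $\varepsilon$ there are two problems that differ only in the kernel, and a cube of subproblem rewards of side $\Omega(\log^{-5}(1/\varepsilon))$, with the following properties. The problems have one high-level state, $A=K=\mathbf H=2$, $S=O(\log(1/\varepsilon))$ and $H=O(\log^3(1/\varepsilon))$. For all but a fraction $\varepsilon$ of the cube, any algorithm that is $(\varepsilon,\delta)$-PAC on both problems, with $\delta\le1/4$, satisfies on each of them*
$$\mathbb E[\tau]=\Omega\Big(\frac{\log(1/\delta)}{\varepsilon^4\log^4(1/\varepsilon)}\Big).$$
*The bound also holds if the algorithm only has to return an SMDP policy with $\mathbf V^{\widehat{\boldsymbol\pi},\pi^*}\ge\mathbf V^*-\varepsilon$.*

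All parameters are polylogarithmic in $1/\varepsilon$, so the exponent in Corollary 4.2 cannot be lowered.

The difficulty in the proof (Appendices C and D) is that every state-action pair has its own random reward. A choice that noticeably changes the visit counts is therefore settled by a wide margin. We build choices that the counts barely record. Whichever of two actions comes first, a rare slip forces later use of the other, and their expected counts even out. The choice does affect the time modulo $9$. A chain of $L$ such choices iterates the tent map. As a result, changing the kernel by $4^{-L}$ moves the optimal final distribution by order $2^{-L}$. We call this chain an *amplifier*.

**Hierarchies with $D$ levels.** Level $\ell\in[D]$ has states $\mathcal S_\ell$, actions $\mathcal A_\ell$ and horizon $H_\ell$. Let $M$ bound all these cardinalities and horizons. Level $1$ has the unknown kernel $P$.

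For $\ell<D$, each action $k\in\mathcal A_{\ell+1}$ is a subproblem of level $\ell$, with a reward $R^k_\ell$ on $\mathcal S_\ell\times\mathcal A_\ell$. Taking $k$ in state $\sigma$ runs its policy for $H_\ell$ steps from $g_\ell(\sigma)$ and moves to $f_\ell(\sigma,s)$, where $s$ is the final state. The maps $f_\ell,g_\ell$ are known. Level $D$ has a known initial state and a known reward $\mathcal S_D\times\mathcal A_D\to[0,1]$.

The target $\mathbf V^*$ is obtained by solving the levels from the bottom up. The learner must return policies for all levels whose value is within $\varepsilon$ of $\mathbf V^*$. Here we let it sample any row of $P$ from a simulator. Appendix E proves the following.

**Theorem 5.2.** *Fix $D\ge2$.*

1. *If the subproblem rewards are $\rho$-smooth, planning in the empirical model succeeds with probability at least $1-\gamma-\delta$, using $\mathrm{poly}(M,1/\rho,1/\gamma)\,\varepsilon^{-2^D}\log(2/\delta)$ samples.*
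2. *For every small $\varepsilon$ there are a hierarchy with $M=\mathrm{polylog}(1/\varepsilon)$, two kernels, and a box of subproblem rewards with sides at least $1/\mathrm{polylog}(1/\varepsilon)$, with the following property. For all but a fraction $\varepsilon$ of the box, succeeding under both kernels with probability $1-\delta\ge3/4$ requires $\varepsilon^{-2^D}\log(1/\delta)/\mathrm{polylog}(1/\varepsilon)$ samples in expectation.*

## 6 Related Work

The closest work is that of Jonsson et al. (2026), from which we take the model, the two conditions and the use of trajectory-level error bounds. The target $\mathbf V^*$ is a form of recursive optimality (Dietterich, 2000). Wen et al. (2020) and Robert et al. (2023) study goal-directed hierarchies. Drappo et al. (2024) bound the regret of learning both levels in terms of concentrability coefficients. To our knowledge, neither typical subproblem rewards nor the exponents $4$ and $2^D$ have appeared in this literature.

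Our notion of typical rewards comes from smoothed analysis (Spielman and Teng, 2004). Li et al. (2020, Lemma 6) show that perturbed rewards give inverse-polynomial action gaps in discounted MDPs. The same holds in episodic problems if rewards are drawn independently *for each step*. In that case $Q^*_h-R_h$ is independent of $R_h$, so a union bound makes all action gaps at least $\xi=\rho\gamma/(KHSA^2)$ with probability $1-\gamma$. This gives the linear modulus $H\Delta/\xi$. Theorem 3.2 shows that such a separation fails when the same reward is used at every step.

Lemma 2.1 is a quantitative form of a known fact: almost every linear objective has quadratic growth on a compact convex set (Bolte et al., 2009, Proposition 8). Our exploration rule follows RF-UCRL (Kaufmann et al., 2021).

Three earlier constructions are related to the amplifier. Balaji et al. (2019) simulate $(\max,+)$ programs by finite-horizon MDPs with exactly specified rewards. Christ and Yannakakis (2022) build perturbation-resistant MDPs on which policy iteration is slow. Telgarsky (2016) and Yarotsky (2017) iterate the tent map to obtain functions with exponentially many linear pieces. The new step here is to make the iteration survive independent perturbations of all rewards.

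## 7 Discussion

Goal-directed subproblems are not necessary for sample efficient HRL, since typical rewards suffice. The conditions of Jonsson et al. still make a real difference, as they lower the exponent from $4$ to $2$.

We have determined the exponent of $\varepsilon$ among bounds that are polynomial in the other parameters, and have not optimized those polynomials. A fixed problem has finitely many policies, so it almost surely has a linear modulus and an eventual rate of $\varepsilon^{-2}$. Our lower bounds show that the constant in that rate can be exponential. They concern matching $\mathbf V^*$ or solving the SMDP induced by $\pi^*$, and do not apply to a learner that may return any policy of value at least $\mathbf V^*-\varepsilon$.

The lower bounds also use a carefully chosen kernel. It remains open what the exponent is when the kernel is perturbed as well.

## A Proof of Lemma 2.1

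Fix $s$ and a state-action pair $i$, and condition on all entries of $R$ except $R(i)$. Let $v(x)$ be the optimal value from $s$ when $R(i)=x\in\mathbb R$. This function is convex and piecewise linear with slopes in $[0,H]$, so $v''$ is a measure of mass at most $H$.

Let $C=2S^2AH/(\rho\gamma)$. Call $x$ bad if some interval $I\ni x$ has $v''(I)>C|I|$. By the one-dimensional Hardy–Littlewood maximal inequality, the bad set has Lebesgue measure at most $2H/C$. Thus $R(i)$ is bad with probability at most $\gamma/(S^2A)$.

If $x=R(i)$ is not bad, then $v$ is differentiable at $x$. Moreover, for every policy $\pi$ and every $u\in\mathbb R$,
$$v(x)-\Delta_s(\pi)+u\,\mu^\pi_s(i)\le v(x+u)\le v(x)+u\,v'(x)+Cu^2/2.$$
Choosing $u=(\mu^\pi_s(i)-v'(x))/C$ gives $(\mu^\pi_s(i)-v'(x))^2\le2C\Delta_s(\pi)$. In particular, $\mu_s^{\pi^*}(i)=v'(x)$ for every optimal $\pi^*$.

A union bound over the $S^2A$ choices of $(s,i)$, followed by a sum over $i$, gives $\|\mu_s^\pi-\mu_s^{\pi^*}\|_1^2\le2C(SA)^2\Delta_s(\pi)$. ∎

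## B Proof of Theorem 4.1

We work on the event $\mathcal E$. For any randomized policy, the trajectory distributions from state $s$ at step $h$ under $P$ and $\widehat P$ are within $E_h(s)$ in total variation. This follows by backward induction: the first transition contributes at most $B(s,a)$, and the rest at most $\sum_{s'}\widehat P(s'|s,a)E_{h+1}(s')$. Hence every test and every subproblem value from $s$ is estimated within $HE_1(s)$.

**Correctness.** Each $\pi^{*,k}$ has empirical gap at most $2HE_1(s)$. By the definition of $b$, both $\psi_s(\pi^{*,k})$ and $\psi_s(\widehat\pi^k)$ are therefore within $b(s)$ of $\widehat\psi_s(\widehat\pi^k)$.

Let $\pi\in\{\pi^*,\widehat\pi\}$. At a state $\sigma$, the true SMDP of $\pi$ and the empirical SMDP of $\widehat\pi$ differ by at most $b(g(\sigma))$ in reward, and by at most $Sb(g(\sigma))$ in the L1 norm of the transition. All values lie in $[0,N]$. Telescoping along the empirical SMDP gives, for every $\boldsymbol\pi$,
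$$|\widehat{\mathbf V}^{\boldsymbol\pi,\widehat\pi}-\mathbf V^{\boldsymbol\pi,\pi}|\le(1+SN/2)Z\le SNZ.$$
So both $\mathbf V^*$ and $\mathbf V^{\widehat{\boldsymbol\pi},\widehat\pi}$ are within $SNZ$ of $\max_{\boldsymbol\pi}\widehat{\mathbf V}^{\boldsymbol\pi,\widehat\pi}$. At stopping, $SNZ\le\varepsilon/2$, which proves the first claim.

**A sufficient condition for stopping.** By (2), $|\psi_s(\pi)-\psi_s(\pi^{*,k})|\le\omega(\Delta_s^k(\pi))$ for every test. By concavity this extends to randomized policies, which are mixtures of deterministic ones. Every policy in the definition of $b(s)$ has true gap at most $4HE_1(s)$. Therefore
$$b(s)\le3HE_1(s)+2\omega(4HE_1(s)).$$
Under $\widehat P$ and any policy, $W$ is a supermartingale. At the start of a call from $\sigma$, it is at least $E_1(g(\sigma))$. Thus $\widehat{\mathbb E}\,E_1(g(\sigma_{\mathbf h}))\le w_t$ for each $\mathbf h$, and Jensen's inequality gives
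$$Z\le\mathbf H\big(3Hw_t+2\omega(4Hw_t)\big).$$
The algorithm therefore stops once $w_t\le\Delta_\varepsilon/(4H)$.

**Number of episodes.** Run the exploration rule for a fixed number $T\ge SA$ of episodes, and let $\beta=\beta(NT)$. Let $X_t\in[0,N]$ be the sum of $B^t$ along episode $t+1$. Replacing $\widehat P$ by $P$ in the recursion for $W$ costs at most $B^t$ per step. Hence $w_t\le2\,\mathbb E[X_t\mid\text{first }t\text{ episodes}]$.

At the $i$-th visit to a pair, with $i>2N$, its count at the start of the episode is at least $i/2$. That visit contributes at most $\sqrt{\beta/i}$. Summing and applying Cauchy–Schwarz gives
$$\sum_{t<T}X_t\le2NSA+2\sqrt{\beta SANT}.$$
By Azuma's inequality, with probability at least $1-\delta/2$ the sum of the conditional means exceeds $\sum_{t<T}X_t$ by at most $N\sqrt{T\log(2/\delta)/2}$. Then
$$\min_{t<T}w_t\le10N\sqrt{SA\beta/T}.$$
This is at most $\Delta_\varepsilon/(4H)$ for a $T$ of the stated order. ∎

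## C The Amplifier

### C.1 Construction

For large $L$, set
$$p=1/L,\qquad c=p^2/100,\qquad\theta=c/100,\qquad\lambda_0=\theta\,8^{-L}.$$
Let $H=O(L^3)$ be the least multiple of $9$ with $2(1-c/3)^H\le\lambda_08^{-L}$. The *phase* $z\in\mathbb Z_9$ is the number of steps taken so far, modulo $9$.

**The cycle.** Nine states form a deterministic cycle $o_j\to o_{j-1}$, $j\in\mathbb Z_9$. A trajectory that enters $o_0$ at phase $z$ ends in $o_z$. Let $\phi(o_3)=-1$, $\phi(o_6)=1$, and $\phi=0$ on all other states. The *score* of a policy is $\mathbb E\,\phi(s_{H+1})$.

**Gadgets.** A gadget has an entry $q$, a second decision state $q'$, a successor $q^\downarrow$, and slip probabilities $x_1,x_2\in[0.8p,p]$. Its moves are as follows, where $U$ is uniform on $\{0,1,2\}$. The first row is called a slip.

| From | Action | Probability | To | Duration mod 9 |
|---|---|---|---|---|
| $q$ | $a\in\{1,2\}$ | $x_a$ | $q'$ | $a+3U$ |
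| $q$ | $a\in\{1,2\}$ | $(1-x_a)/4$ | $q'$ | $0$ |
| $q$ | $a\in\{1,2\}$ | $3(1-x_a)/4$ | $q'$ | $3a$ |
| $q'$ | repeat | $1$ | $q$ | $0$ |
| $q'$ | leave | $1-p$ | $q^\downarrow$ | $0$ |
| $q'$ | leave | $p$ | $o_0$ | $3U$ |

Each move lasts between $10$ and $18$ steps. It passes through its own acyclic set of $O(1)$ auxiliary states, which may be arranged in any way that produces the table.

The amplifier has a chain of $L$ gadgets with $x_1=x_2=p$. Gadget $j$ has entry $q_j$ and successor $q_{j-1}$, where $q_0=o_0$. Two further *top* gadgets have successor $q_L$. Their entries are $s_+$ and $s_-$, and their slip probabilities are $(x_+,x_-)$ and $(x_-,x_+)$ respectively. We call $x_+,x_-$ the *inputs*.

**Rewards.** At auxiliary and cycle states, action 1 acts as described. Action 2 at these states is *forbidden* and may have any transitions. All other pairs are *allowed*.

A forbidden pair has a reward in $[0,\theta/(8H)]$. An allowed pair has reward $\frac12+\frac r{16H}$, where $r$ is within $\theta$ of a centre. The centre is $-c$ off the cycle and $G^\circ(j-1)-G^\circ(j)$ at $o_j$, where
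$$G^\circ(0)=0,\qquad G^\circ(3)=-2c,\qquad G^\circ(6)=-6c,\qquad G^\circ(z)=-1\ \text{ if }3\nmid z.$$
These rewards form a cube of side $\theta/(8H)=\Omega(L^{-5})$. We may add further states, each with at least one allowed action, using centre $0$.

With $n$ steps left, a forbidden action yields at most $\frac18+(n-1)(\frac12+\frac1{8H})$. Using only allowed actions yields at least $n(\frac12-\frac1{8H})$, which is larger. Hence optimal policies never use forbidden actions.

**Lemma C.1.** *For all but a fraction $3\cdot4^{-L}$ of the cube, there are functions $\eta_1,\eta_2$ on $[0.8p,p]$, depending only on the cycle rewards, with the following properties.*

1. *The difference $\eta_1-\eta_2$ has constant sign and absolute value at least $2^{-L}/14$.*
2. *Suppose $|x_+-x_-|\ge4^{-L}$, and let $x=x_+\wedge x_-$. Let $(y_+,y_-)$ be the scores of any optimal policy from $s_+$ and $s_-$. Up to $8^{-L}$ in each coordinate, they equal $(\eta_1(x),\eta_2(x))$ if $x_+<x_-$, and $(\eta_2(x),\eta_1(x))$ if $x_+>x_-$.*

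The rest of this appendix proves the lemma.

### C.2 Removing the horizon

Let $\bar r$ be the mean of $r$ on the cycle. Define $G$ by $G(0)=0$ and $r(o_j)=\bar r+G(j-1)-G(j)$. Then $|\bar r|\le\theta$ and $|G-G^\circ|\le16\theta$.

Each step off the cycle has a *cost* $\bar r-r\in[0.98c,1.02c]$. The sum of $r$ along a trajectory equals $\bar rH$, minus the costs, plus $G(z)$ if the trajectory enters the cycle at phase $z$.

For $|\lambda|\le\lambda_0$, add $\lambda\phi(s_{H+1})$ to this sum, and let $G_\lambda(z)=G(z)+\lambda\phi(o_z)\le0$. Let $\mathcal T$ be the Bellman operator for the negated costs and the allowed actions. It acts on functions of an off-cycle state and a phase, with boundary value $G_\lambda(z)$ at $(o_0,z)$.

Up to the constant $\bar rH$, the optimal sum from $s$ is $v_s(\lambda)=(\mathcal T^H0)(s,0)$. The function $v_s$ is convex, and the score of any optimal policy is a subgradient of $v_s$ at $0$.

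**Lemma C.2.** *Any fixed point $J$ of $\mathcal T$ satisfies $J\le\mathcal T^H0\le J+\lambda_08^{-L}$.*

*Proof.* Since costs are positive and $G_\lambda\le0$, the maximum of $J$ cannot be positive. Always leaving reaches $o_0$ within $54(L+1)$ steps, so $J\ge-2$. Monotonicity and $J\le0$ give $\mathcal T^H0\ge J$.

The operator $\mathcal T$ is convex, and $\mathcal T0\le-0.98c\le(c/3)J$. Thus, for $a\in[0,1]$,
$$\mathcal T((1-a)J)\le(1-a)J+a\,\mathcal T0\le\big(1-a(1-c/3)\big)J.$$
By induction, $\mathcal T^H0\le(1-(1-c/3)^H)J\le J+2(1-c/3)^H$. ∎

Consequently, if $J(s,0)$ is affine in $\lambda\in[-\lambda_0,\lambda_0]$, every optimal score from $s$ is within $8^{-L}$ of its slope.

### C.3 The fixed point

We construct $J$ one gadget at a time, starting from $J(o_0,\cdot)=G_\lambda$. Let
$$e=\big(J(q^\downarrow,0),\,J(q^\downarrow,3),\,J(q^\downarrow,6)\big),$$
indexed by $\mathbb Z_3$, and let $\bar e$ be its mean. We maintain two properties, both true for $q^\downarrow=o_0$:
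$$\max e-\min e\le7c,\qquad J(q^\downarrow,z)\le\bar e\ \text{ if }3\nmid z.\tag{3}$$

Let $d_0$ and $d_3$ be the expected costs of repeating and of leaving. For $a\in\{1,2\}$, let $d_a\in[27c,37c]$ be the expected cost of repeating and then taking $a$. Put
$$m_a=d_a/x_a\in[27c/p,\,47c/p],\qquad m=m_1+m_2.$$
Then $m_1\le2m_2$, $m_2\le2m_1$ and $m_a\le p/2$.

The value of leaving at phase $z$ is
$$\Lambda(z)=-d_3+(1-p)J(q^\downarrow,z)+p\,\mathbb E\,G_\lambda(z+3U).$$
Let $\bar\Lambda$ be its mean over $z\in\{0,3,6\}$, so that $\Lambda(3i)=\bar\Lambda+(1-p)(e_i-\bar e)$. Set
$$J(q',z)=\begin{cases}\Lambda(z)&z\equiv0\pmod3,\\ \bar\Lambda-m_2&z\equiv1\pmod 3,\\ \bar\Lambda-m_1&z\equiv2\pmod3.\end{cases}$$
The Bellman equation then defines $J$ at $q$ and at the auxiliary states. It remains to verify the equation at $q'$.

*Case $z\equiv1$.* Repeating with action 2 has value
$$-d_2+x_2\bar\Lambda+(1-x_2)(\bar\Lambda-m_2)=\bar\Lambda-m_2.$$
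Repeating with action 1 has value $\bar\Lambda-m_2+x_1(m_2-2m_1)$, which is no larger. By (3) and the values of $G$, leaving has value at most $\bar\Lambda-p/2\le\bar\Lambda-m_2$. The case $z\equiv2$ is symmetric.

*Case $z=3i$.* Repeating with action $a$ has value
$$Q_a(i)=\bar\Lambda-x_am+(1-x_a)(1-p)\Big(\frac{e_i+3e_{i+a}}4-\bar e\Big),\tag{4}$$
because $d_a+x_am_{3-a}=x_am$. Since $x_am\ge27c$, property (3) gives $Q_a(i)\le\Lambda(3i)$.

This verifies the equation, and shows that
$$J(q,3i)=d_0+\max_aQ_a(i).\tag{5}$$

When $x_1=x_2=p$, the term $x_am$ is the same for both actions, *whatever the perturbed costs are*. By (5), the new vector $(J(q,3i))_i$ is a constant plus $(1-p)^2F(e)$, where
$$F(e)_i=\tfrac14\big(e_i+3\max(e_{i+1},e_{i+2})\big).$$
The map $F$ does not increase $\max e-\min e$. The mean of the new vector is at least $d_0+\bar\Lambda-pm$, while $J(q,z)\le d_0+\bar\Lambda-m/3$ for $3\nmid z$. So (3) is preserved along the chain, and $J$ is defined on all gadgets.

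### C.4 The tent map

Suppose the entries of $e$ are $v$, $v-\alpha$ and $v-\alpha'$, with *deficits* $0\le\alpha\le\alpha'$. The entries of $F(e)$ are then $v-3\alpha/4$, $v-\alpha/4$ and $v-\alpha'/4$. Its deficits are $\alpha/2$ and $(\alpha'-\alpha)/4$.

Write $n=\alpha+\alpha'$ and $u=\alpha/n$. Then $F$ maps $(n,u)$ to $(n/4,\ 2u\wedge(1-2u))$. By induction, the deficits of $F^j(e)$ are
$$4^{-j}n\,u_j\quad\text{and}\quad4^{-j}n\,(1-u_j),\qquad u_j=\mathrm{dist}(2^ju,\mathbb Z).\tag{6}$$

Let $e^j=(J(q_j,3i))_i$, which is a constant plus $(1-p)^{2j}F^j(e^0)$. The deficits of $e^0$ are $\alpha=-G(3)+\lambda$ and $\alpha'=-G(6)-\lambda$. So $n\in[7c,9c]$ does not depend on $\lambda$, and $u(\lambda)=u(0)+\lambda/n\in(0,\frac12)$.

Call the reward *good* if $2^{L+1}u(\lambda)\notin\mathbb Z$ for all $|\lambda|\le\lambda_0$. Raising $r(o_4)$ by $\xi$ changes $(\alpha,\alpha')$ by $(-\xi/3,\xi/3)$. Given the other rewards, each of the at most $2^L$ excluded values of $u$ therefore rules out an interval of length $6\lambda_0$ for $r(o_4)$. The fraction of rewards that are not good is at most $2^L\cdot6\lambda_0/(2\theta)=3\cdot4^{-L}$.

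Fix a good reward. By (6), the entries of each $e^j$, $j\le L$, are distinct for all $|\lambda|\le\lambda_0$. By continuity their order is constant, so (4) and (5) show that each $e^j$ is affine in $\lambda$. A dot will denote the slope in $\lambda$.

The difference of two entries of $F^L(e^0)$ is $\pm4^{-L}n$ times one of $u_L$, $1-u_L$ and $1-2u_L$. Since $|\dot u_L|=2^L/n$, we obtain
$$|\dot e^L_1-\dot e^L_2|\ge(1-p)^{2L}2^{-L}.\tag{7}$$

Finally, apply (4) to a top gadget, with $e=e^L$. Here $\max e-\min e\le9c\,4^{-L}$, whereas $|x_1-x_2|\,m\ge54c\,4^{-L}$. So the action $a$ with the smaller slip probability $x$ attains the maximum in (5) for every $|\lambda|\le\lambda_0$. Hence $J(q,0)$ is affine in $\lambda$, with slope
$$\eta_a(x)=\dot{\bar\Lambda}+(1-x)(1-p)\Big(\frac{\dot e_0+3\dot e_a}4-\dot{\bar e}\Big).$$
The costs do not depend on $\lambda$, so this formula is the same in both top gadgets and involves only the cycle rewards. Moreover,
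$$\eta_1(x)-\eta_2(x)=\tfrac34(1-x)(1-p)(\dot e_1-\dot e_2).$$
This has constant sign. By (7), its absolute value is at least $\frac34(1-p)^{2L+2}2^{-L}\ge2^{-L}/14$. Together with Lemma C.2, this proves Lemma C.1. ∎

## D Proofs of Theorems 3.2 and 5.1

**The two problems.** Take an amplifier whose forbidden actions are self-loops. After each action at $s_+$ or $s_-$, let a single auxiliary state, called a *port*, decide whether a slip occurs. Kernel $P$ has inputs $(x_+,x_-)=(0.9p,\ 0.9p+4^{-L})$, and kernel $P'$ has them swapped. Corresponding rows of the two kernels differ by at most $4^{-L}$ in total variation. They differ by at most $2L\,16^{-L}$ in KL divergence, since $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$.

Add a state $s_0$ and absorbing states $\bar s_+,\bar s_-$. From $s_0$, action 1 leads to $\bar s_+$, and action 2 leads to $\bar s_+$ or $\bar s_-$ with equal probability. Let $R^1$ be the amplifier reward, with only action 1 allowed in the new states. Let $R^2$ allow only action 2 in every state, with centre $0$.

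There is one high-level state, and $\Sigma=\mathcal S\setminus\{\bar s_+,\bar s_-\}$. The map $f$ sends $\bar s_\pm$ to $s_\pm$ and fixes all other states, and $g$ is the inclusion. We take $\mathbf H=2$ and $\sigma_1=s_0$.

The flat reward is $0$ on the forbidden pairs of the amplifier. Elsewhere it is
$$Y(s,a)=\tfrac12+\tfrac14\Big(\sum_{s'}P(s'|s,a)\phi(s')-\phi(s)\Big),$$
which is the same for $P$ and $P'$. A call from $s_\pm$ that avoids those forbidden pairs and has score $y$ collects $H/2+y/4$ in expectation.

Fix a good reward, and write $\eta_a=\eta_a(0.9p)$.

**Proof of Theorem 3.2.** Let $\pi$ be optimal for $R^1$ under $P'$. The trajectory distributions of any policy under $P$ and $P'$ are within $H4^{-L}$ in total variation. So under $P$, the gap of $\pi$ is at most $2H^24^{-L}$, and its score from $s_+$ is within $8^{-L}+2H4^{-L}$ of $\eta_2$.

The optimal score under $P$ is within $8^{-L}$ of $\eta_1$. For large $L$, the two scores therefore differ by at least $2^{-L}/15$. The L1 distance between the final distributions is at least this large. The kernels have the same supports, so $\pi$ also avoids forbidden pairs under $P$. Hence the values under $Y$ differ by at least $2^{-L}/60$. ∎

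**Proof of Theorem 5.1.** Let $L=\lfloor\log_2(1/(300\varepsilon))\rfloor$, so that $3\cdot4^{-L}\le\varepsilon$ for small $\varepsilon$.

Under $\pi^*$, the first call collects $H/2$. In the second call, subproblem 2 collects only $1/2$, so subproblem 1 is better. The two choices for the first call thus have values
$$H+\frac{y_+}4\qquad\text{and}\qquad H+\frac{y_++y_-}8.$$
By Lemma C.1, the best first choice is different under $P$ and $P'$. Its margin under each kernel, and the difference between the two values of $\mathbf V^*$, are at least
$$|\eta_1-\eta_2|/8-8^{-L}\ge2^{-L}/120.$$

Since $\varepsilon\le2^{-L}/300$, no SMDP policy is $\varepsilon$-optimal under both kernels. The value of a fixed hierarchical policy changes by at most $N^24^{-L}$ between the kernels, and $2\varepsilon+N^24^{-L}<2^{-L}/120$ for large $L$. So no hierarchical policy is $\varepsilon$-accurate under both kernels either.

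In both versions of the problem, the output therefore identifies the kernel with error probability at most $\delta$. The chain rule for KL divergence and data processing, as in Kaufmann et al. (2016, Lemma 1), give under either kernel
$$\mathbb E[\tau]\cdot N\cdot2L\,16^{-L}\ge\mathrm{kl}(1-\delta,\delta)=\Omega(\log(1/\delta)).$$
The claim follows from $N=O(L^3)$ and $2^L\ge1/(600\varepsilon)$. ∎

## E Proof of Theorem 5.2

**Upper bound.** Let $P_\ell$ be the kernel of level $\ell$ when the lower levels are solved exactly, with a fixed tie-breaking rule. It is independent of the rewards of level $\ell$, so Lemma 2.1 applies conditionally on $P_\ell$. By (1) and a union bound, with probability at least $1-\gamma$ every subproblem at every level satisfies
$$\mathrm{TV}(\nu^\pi_s,\nu_s^{\pi^*})\le\sqrt{\kappa\Delta_s(\pi)},\qquad\kappa=4DM^9/(\rho\gamma).$$
On this event the tie-breaking rule does not matter.

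Let $\widehat P_\ell$ be the corresponding kernel in the empirical model. Let $\zeta_\ell$ be the largest total variation distance between corresponding rows of $P_\ell$ and $\widehat P_\ell$. A policy that is optimal under $\widehat P_\ell$ has gap at most $2M^2\zeta_\ell$ under $P_\ell$. Therefore
$$\zeta_{\ell+1}\le M\zeta_\ell+\sqrt{2\kappa M^2\zeta_\ell}\le3M\sqrt{\kappa\zeta_\ell},\qquad\text{and so}\qquad\zeta_D\le9M^2\kappa\,\zeta_1^{1/2^{D-1}}.$$

The empirical optimal value is within $M^2\zeta_D$ of $\mathbf V^*$. An episode has at most $M^D$ primitive steps, so that value is also within $M^{D+1}\zeta_1$ of the true value of the returned policies. It thus suffices to have
$$\zeta_1\le\zeta:=\big(\varepsilon/(18\kappa M^{D+4})\big)^{2^{D-1}}.$$
By Hoeffding's inequality and a union bound over rows and subsets of states, $O((M+\log(1/\delta))/\zeta^2)$ samples per row achieve this with probability $1-\delta$.

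**Lower bound.** We stack amplifiers so that the scores at one level are the inputs at the next. Set
$$L_{D-1}=\lfloor\log_2(1/(300\varepsilon))\rfloor,\qquad L_\ell=\lfloor2L_{\ell+1}-\log_2(150L_{\ell+1})\rfloor\quad(\ell<D-1).$$
Each level $\ell<D$ has two actions and contains an amplifier with parameter $L_\ell$, whose horizon it uses. The reward $R^1_\ell$ is the amplifier reward. For $\ell<D-1$, the reward $R^2_\ell$ allows only action 2 in every state. The amplifier of level 1 has the two sets of inputs from Appendix D, which gives the two kernels.

For $\ell=D-1,\dots,2$, we implement the transitions of level $\ell$ as follows.

- *Ports.* A port with input $x_\pm$ starts its call from the state $s_\pm$ of level $\ell-1$. If the call ends in $s$, the port moves to an auxiliary state that records $\phi(s)$ and slips with probability $(0.9+0.1\phi(s))/L_\ell$. Action 1 thus gives $x_\pm=(0.9+0.1y_\pm)/L_\ell$, where $y_\pm$ are the scores at level $\ell-1$. Action 2 is forbidden at a port, so its effect is irrelevant.
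- *Other states.* Every other state $\sigma$ of level $\ell$ has two prescribed transition rows. Add to level $\ell-1$ an absorbing copy of each state of level $\ell$. Also add a start state for $\sigma$, whose two actions lead to these copies according to the two rows. The call from $\sigma$ begins in this start state, and $f_{\ell-1}$ maps each copy to its original. In the added states, $R^1_{\ell-1}$ allows only action 1. Subproblem $k$ then produces exactly the $k$-th prescribed row.

Level $D$ has one action and horizon $3$. It makes a call from $s_+$, then a call from $s_-$, and records the resulting values $\phi_+,\phi_-$ of $\phi$. In the last step it receives $(2+\phi_+-\phi_-)/4$. Thus $\mathbf V^*=\frac12+(y_+-y_-)/4$, with the scores of level $D-1$.

For fixed $D$, all sizes, horizons and inverse side lengths are polylogarithmic in $1/\varepsilon$. All amplifier rewards are good except on a fraction $3D\,4^{-L_{D-1}}\le\varepsilon$ of the box.

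Suppose that at level $\ell$ the difference $x_+-x_-$ has absolute value at least $4^{-L_\ell}$ and has opposite signs under the two kernels. This is true for $\ell=1$. By Lemma C.1, $y_+-y_-$ then has absolute value at least $2^{-L_\ell}/15$, again with opposite signs. If $\ell<D-1$, the inputs of level $\ell+1$ differ by at least
$$2^{-L_\ell}/(150L_{\ell+1})\ge4^{-L_{\ell+1}},$$
so the property passes to the next level.

It follows that the two values of $\mathbf V^*$ differ by at least $2^{-L_{D-1}}/30\ge10\varepsilon$. The value of any fixed collection of policies changes by at most $M^{D+1}4^{-L_1}\le\varepsilon$ between the kernels. A successful learner therefore identifies the kernel. As in Appendix D, this takes $\Omega(16^{L_1}\log(1/\delta)/L_1)$ samples in expectation.

Finally, $2^{L_\ell}\ge4^{L_{\ell+1}}/(300L_{\ell+1})$ for each $\ell<D-1$, which gives $16^{L_1}\ge\varepsilon^{-2^D}/\mathrm{polylog}(1/\varepsilon)$. ∎
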